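\documentclass[12pt,a4paper,leqno]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Ex}{\mathbb E\,}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\One}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Log-concave assignment markets\\ in terms of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ different goods be sold to $m$ out of $n>m$ bidders by the
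Vickrey--Clarke--Groves auction. If the value vectors are i.i.d.\ and
log-concave, then the expected welfare, revenue and rent equal, for all $n$,
those for $m$ identical goods and one log-concave distribution on the line.
Consequently the expected total rent is decreasing and logarithmically convex in
$n$. The proof rests on a concavity property of optimal transport, derived from
the Hodge--Riemann relation of degree two.
\end{abstract}

Does competition reduce what the winners of an auction earn? For one good,
Tsirelson \cite{Ts}, answering Landsberger, showed that an increasing hazard rate
makes the winner's expected rent decreasing, logarithmically convex and completely
monotone in the number of bidders; see also Li \cite{Li}. Watt \cite{Wa} proved,
under the same condition, concavity of the upper expected order statistics, and so
of the revenue from identical goods. When the goods differ, the winners are chosen
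by an optimal assignment, and no order statistics are in sight. We show that
log-concave markets nevertheless reduce exactly to log-concave order
statistics.\footnote{%
 Noda and Okada \cite{NO} obtain a one-dimensional reduction for a different
 problem, with a continuum of bidders and symmetric goods, where every winner gets
 her favorite good. Here the market is finite and no symmetry of the goods is
 assumed.}

There are $m\ge1$ goods and $n\ge m$ bidders, each able to take one good. Bidder
$i$ values good $j$ at $X_{i,j}$. The vectors $X_i=(X_{i,1},\dots,X_{i,m})$ are
independent and have a common integrable distribution $\rho$. All goods are sold.
The expected welfare and the expected total rent are
\[
W_n=\Ex\max_\sigma\sum_{j=1}^m X_{\sigma(j),j}\quad(n\ge m)\,,\qquad
R_n=n(W_n-W_{n-1})\quad(n>m)\,,
\]
where $\sigma$ runs over injections $\{1,\dots,m\}\to\{1,\dots,n\}$.\footnote{%
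 In the Vickrey--Clarke--Groves auction the rent (value minus payment) of a bidder
 is the amount by which she raises the optimal welfare.}
The expected revenue is $W_n-R_n$. For $m=1$, $R_n$ is the expected difference of
the two highest values, as in \cite{Ts}.

A distribution is called log-concave if it has a log-concave density on some affine
subspace, possibly a point. Examples are all Gaussian distributions, uniform
distributions on convex bodies, and products of log-concave distributions. The
words ``increasing'' and ``decreasing'' are used in the weak sense.

\begin{theorem}\label{th1}
If $\rho$ is log-concave, then there is a unique log-concave distribution on $\R$
whose order statistics $Y_{1:n}\le\dots\le Y_{n:n}$ satisfy
\[
W_n=\Ex(Y_{n:n}+Y_{n-1:n}+\dots+Y_{n-m+1:n})\qquad\text{for all }n\ge m\,.
\]
\end{theorem}

Every log-concave distribution on $\R$ occurs (take identical goods). Thus the
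theorem describes all welfare sequences of log-concave markets. Any inequality
between expected welfares, revenues and rents, at any sample sizes, that holds for
$m$ identical goods with log-concave values holds for $m$ different goods, with the
same constants.

\begin{corollary}\label{cor}
Let $\rho$ be log-concave and not a single atom. Then $R_n>0$ for $n>m$, and

(a) the sequence $(R_n)_n$ is decreasing; more exactly,
\[
\frac{r_{n+1}}{r_n}\le\frac{R_{n+1}}{R_n}\le1\,,\qquad\text{where }
r_n=\sum_{j=1}^m\frac j{n-j}\,,
\]
and both bounds are attained;

(b) the sequence $(R_n)_n$ is logarithmically convex, and the expected revenue is
increasing and concave in $n$;

(c) the sequence $(R_n-2R_{n+1}+R_{n+2})\big/\binom n{m-1}$ is completely
monotone; if $m\le2$, so is $(R_n)_n$ itself.
\end{corollary}

The restriction $m\le2$ cannot be removed (Remark \ref{rem1}). It matters that
Theorem \ref{th1} gives a log-concave density and not just an increasing hazard
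rate. Indeed, for two identical goods of value $\min(E,\log2)$, with $E$ standard
exponential, $R_n=(n+2)2^{-n}$ is not logarithmically convex.

Theorem \ref{th1} comes from a fact about optimal transport. For probability
measures $\rho,\nu$ on $\R^d$ with finite second moments let
\[
\Gamma(\rho,\nu)=\max\bigl\{\Ex\ip Z{Z'}:\ Z\sim\rho,\ Z'\sim\nu\bigr\}\,.
\]
Then $2\Gamma$ is the sum of the two second moments minus the squared quadratic
Wasserstein distance; in particular, $\Gamma$ is continuous for that distance.
Denote by $\cC$ the class of functions $\Phi$ on $(0,1)$ that are either affine or
satisfy $\Phi''=-1/I$ for a concave function $I:(0,1)\to(0,\infty)$.

\begin{theorem}\label{th2}
If $\rho$ is log-concave on $\R^d$, then for all probability measures
$\nu_0,\nu_1$ with finite second moments the function
\[
\Phi(t)=\Gamma\bigl(\rho,(1-t)\nu_0+t\nu_1\bigr)
\]
belongs to $\cC$. Conversely, if $\rho$ has a finite second moment, a continuous
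density and this property, then $\rho$ is log-concave.
\end{theorem}

For $\nu_0=\delta_0$ and $\nu_1=\delta_y$, the derivative $\Phi'$ is the decreasing
quantile function of $\ip Zy$, and the assertion is Pr\'ekopa's theorem \cite{Pr}
that $\ip Zy$ is log-concave. For general targets we use the Hodge--Riemann
relation of degree two for simple polytopes, due to McMullen \cite{Mc}. The passage
from transport to finite samples is supplied by an identity of Xu \cite{Xu}.

For independent values, conditions on hazard rates give monotonicity of the whole
distribution of the rent, good by good.

\begin{theorem}\label{th3}
Let the $m$ goods be of $k$ kinds, goods of one kind being identical ($k=m$ is
allowed). Assume that a bidder's values of the $k$ kinds are independent, with
continuous distribution functions $F_j$ such that both $-\log(1-F_j)$ and
$-\log F_j$ are convex.\footnote{%
 That is, the hazard rate increases and the reverse hazard rate decreases. This is
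 weaker than log-concavity of the density.}
Then, for every $j$ and every $t\ge0$, the expected number of bidders who get a
good of kind $j$ and a rent above $t$ is decreasing in $n>m$.
\end{theorem}

The condition on $-\log F_j$ cannot be omitted (Remark \ref{rem2}).

We begin with the class $\cC$. The next lemma is essentially known; see Bobkov
\cite{Bo} for (a), and Zobel and Munk \cite{ZM} for averages of quantile functions
as in (b).

\begin{lemma}\label{lemC}
(a) If $\Phi\in\cC$ and $\tau$ is uniform on $(0,1)$, then $\Phi'(\tau)$ is
log-concave.

(b) The class $\cC$ is closed under linear combinations with positive coefficients
and under finite pointwise limits.
\end{lemma}

\begin{proof}
(a) Unless $\Phi'$ is constant, the density $f$ satisfies $f(\Phi'(q))=I(q)$, so
$(\log f)'(\Phi'(q))=-I'(q)$ almost everywhere. Both $\Phi'$ and $I'$ decrease,
hence $\log f$ is concave.

(b) For sums, note that $(x^{-1}+y^{-1})^{-1}$ is concave and increasing in
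$x,y>0$. Now let $\Phi_i\to\Phi$; we may assume that $\Phi_i''=-1/I_i$ for all $i$.
Concavity gives
\[
2\min(t,1-t)\,I_i(\tfrac12)\le I_i(t)\le2I_i(\tfrac12)\,.
\]
The second differences of $\Phi_i$ at $\frac14,\frac12,\frac34$ are bounded, so
$I_i(\frac12)$ is bounded away from $0$. Along a subsequence, $I_i$ therefore tends
locally uniformly either to $\infty$ or to a positive concave function $I$.
Accordingly $\Phi''=0$ or $\Phi''=-1/I$.
\end{proof}

We need two facts about volume. Fix nonzero vectors $w_i\in\R^N$, finitely many,
such that the sets $P(h)=\{x:\ip{w_i}x\le h_i\text{ for all }i\}$ are bounded.

\begin{lemma}\label{lemS}
Let $0\le r<N$, and let every $r+1$ of the $w_i$ be linearly independent. Then
$\vol P(h)$ is of class $C^r$ in $h$. If $r\ge1$, its derivative in $h_i$ is
$|w_i|^{-1}\vol_{N-1}\bigl(P(h)\cap\{\ip{w_i}x=h_i\}\bigr)$.
\end{lemma}

\begin{proof}
For $r=0$ use dominated convergence. Let $r\ge1$. The intersection in the statement
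is a translate of a set of the same form in $w_i^\perp$, with right-hand sides
linear in $h$. Its normals are the projections of the other $w_l$, and every $r$ of
them are independent. By induction its volume is of class $C^{r-1}$. By Fubini's
theorem, the integral of this volume in $h_i$ from $-\infty$ is $|w_i|\vol P(h)$.
\end{proof}

Suppose now that every inequality defines a facet of $P(h)$, and that $P(h)$ is
simple: it has dimension $N$, and each vertex lies in exactly $N$ facets. Near this
fixed $h$ the volume coincides with a homogeneous polynomial $V$ of degree $N$.
Write $\pd_a$ for the derivative along a constant vector $a$, and let $L=\pd_h$.
The Hodge--Riemann relations \cite{Mc}, in the form given by Timorin \cite{Ti} (see
also \cite[Th.~3.2]{vH}), state the following. \emph{If $\xi$ is a homogeneous
differential operator of order $e\le N/2$ with constant real coefficients, and
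$\xi L^{N-2e+1}V\equiv0$, then $(-1)^e\xi^2L^{N-2e}V\ge0$, with equality only if
$\xi V\equiv0$.}

\begin{lemma}\label{lemHR}
Let $P(h)$ be simple and $N\ge4$.

(a) The range of the Hessian $\nabla^2V(h)$ is $\{\ell:\sum_i\ell_iw_i=0\}$.

(b) If $\xi$ is as above with $e=2$, and the gradient of $\xi V$ vanishes at $h$,
then $(\xi^2V)(h)\ge0$.
\end{lemma}

\begin{proof}
For a homogeneous polynomial $Q$ of degree $r$, Euler's identity gives
\begin{equation}\label{euler}
(L^iQ)(h)=r(r-1)\cdots(r-i+1)\,Q(h)\,.
\end{equation}
In (b), the linear form $\xi L^{N-3}V$ has gradient $(N-3)!\,\nabla(\xi V)(h)=0$,
and $\xi^2L^{N-4}V=(N-4)!\,(\xi^2V)(h)$. So (b) is the case $e=2$.

For (a), let $\nabla^2V(h)\beta=0$. Then $\pd_\beta V(h)=\pd_\beta^2V(h)=0$, and
the case $e=1$ gives $\pd_\beta V\equiv0$. Thus, for small $\eps$, the polytopes
$P(h+\eps\beta)$ and $P(h)$ have the same facet areas. By Minkowski's uniqueness
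theorem they are translates, so $\beta_i=\ip{w_i}x$ for some $x$. All such $\beta$
do lie in the kernel, and the range is its orthogonal complement.
\end{proof}

We first prove Theorem \ref{th2} for polytopes in general position. Let $d\ge5$,
let
\[
K=\{z\in\R^d:\ip{u_i}z\le b_i\text{ for all }i\}
\]
be a simple polytope of volume $1$, with one inequality per facet, and let
$y_0,\dots,y_k\in\R^d$. Assume that every five of the vectors $u_i,y_j$ are
linearly independent. For a price vector $p\in\R^{k+1}$ put
\[
U(p)=\int_K\max_j\bigl(\ip{y_j}z-p_j\bigr)\,\D z\,.
\]
Let $K_j$ be the part of $K$ where the maximum is attained at $j$, and let $\Omega$
be the open set of those $p$ for which all $K_j$ have positive volume. For $T$
large (locally uniformly in $p$) the polytope
\begin{equation}\label{lift}
P=\bigl\{(z,x)\in K\times\R:\ \ip{y_j}z-x\le p_j\text{ for all }j,\ \ x\le T\bigr\}
\end{equation}
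has volume $T-U(p)$. Every five of its normals $(u_i,0)$, $(y_j,-1)$, $(0,1)$ are
independent, so $U$ is of class $C^4$ by Lemma \ref{lemS}.

Clearly $\pd U/\pd p_j=-\vol K_j$ and $U(p+t\One)=U(p)-t$, where
$\One=(1,\dots,1)$. Lemma \ref{lemS}, applied to $K_j$, gives the familiar formula
(see \cite{KMT})
\[
\pd_a^2U=\sum_{j<l}\frac{\vol_{d-1}(K_j\cap K_l)}{|y_j-y_l|}\,(a_j-a_l)^2\,.
\]
For $p\in\Omega$ the pairs with nonzero coefficients form a connected graph, since
removing the faces of codimension two does not disconnect the interior of $K$. So
on $\Omega$ the Hessian of $U$ is positive semidefinite, with kernel $\R\One$.

The next lemma is the main step.

\begin{lemma}\label{lemKey}
Let $p\in\Omega$, and let $a,c\in\R^{k+1}$ satisfy
$\nabla\pd_cU(p)=\nabla\pd_a^2U(p)$. Then
\[
\pd_a^4U(p)\le\pd_c^2U(p)\,.
\]
\end{lemma}

\begin{proof}
The vector $\nabla\pd_a^2U$ is orthogonal to $\One$. So, for fixed $a$, the
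solution $c$ exists at every point of $\Omega$, is unique modulo $\R\One$, and can
be chosen continuous in $p$. Hence it suffices to treat a dense set of $p$.

Every inequality in \eqref{lift} defines a facet. Suppose that the normals of the
facets through some point are dependent. Since $K$ is simple, the dependence
involves some $(y_j,-1)$, and therefore not the top facet. The same dependence
holds between the right-hand sides, which puts $p$ on one of finitely many
hyperplanes. We may thus assume that $P$ is simple.

Let $N=d+1$ and $h=(b,p,T)$, and let $V$ and $v$ be the volume polynomials of $P$
and $K$. Near $h$, $V$ equals $Tv(b)$ minus the integral defining $U$, and that
integral does not depend on $T$. Therefore, as polynomials,
\begin{equation}\label{top}
\pd_TV=v\,,\qquad\pd_T^2V=0\,,\qquad\pd_T\pd_{p_j}V=0\,,
\end{equation}
and the derivatives of $V$ in $p$ at $h$ are those of $-U$. (Subscripts
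$T,p_j,b_i$ denote partial derivatives.) Put
\[
\eta=\pd_a^2-\frac1{N-2}\,L\pd_c\,,
\]
where $\pd_a,\pd_c$ act on the variables $p$. By \eqref{euler} and the assumption
on $c$,
\[
(\pd_{p_j}\eta V)(h)=(\pd_{p_j}\pd_a^2V)(h)-(\pd_{p_j}\pd_cV)(h)=0\,.
\]
Also $\pd_T\eta V\equiv0$ by \eqref{top}. The remaining derivatives
$\ell_i=(\pd_{b_i}\eta V)(h)$ need not vanish. We shall cancel them without
changing $\eta^2V$.

Invariance of volume under translation by $(z,0)$ means that
\[
\sum_i\ip{u_i}z\,\pd_{b_i}V+\sum_j\ip{y_j}z\,\pd_{p_j}V\equiv0\,.
\]
Applying $\eta$ and evaluating at $h$, we get $\sum_i\ell_iu_i=0$. Lemma
\ref{lemHR}(a), applied to $K$, provides $\beta$ with $\nabla^2v(b)\beta=\ell$. Let
\[
\xi=\eta-\pd_T\pd_\beta\,,
\]
where $\pd_\beta$ acts on the variables $b$. The whole gradient of
$\xi V=\eta V-\pd_\beta v$ vanishes at $h$, while $\xi^2V=\eta^2V$ by \eqref{top}.
Lemma \ref{lemHR}(b) and \eqref{euler} give, at $h$,
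\[
0\le\eta^2V=\pd_a^4V-2\,\frac{N-3}{N-2}\,\pd_c\pd_a^2V+\frac{N-3}{N-2}\,\pd_c^2V\,.
\]
Since $\pd_c\pd_a^2U=\pd_c^2U\ge0$ at $p$, we obtain
$\pd_a^4U\le\frac{N-3}{N-2}\,\pd_c^2U\le\pd_c^2U$.
\end{proof}

\begin{proposition}\label{prop}
Let $\rho$ be uniform on $K$, and let the union of the supports of $\nu_0,\nu_1$ be
$\{y_0,\dots,y_k\}$, with $K$ and $y_j$ as above. Then $\Phi\in\cC$.
\end{proposition}

\begin{proof}
Let $s_j(t)$ be the mass of $y_j$ under $(1-t)\nu_0+t\nu_1$. It is positive for
$0<t<1$. The vector $\theta=s'(t)$ is constant, and we may assume $\theta\ne0$.

The convex function $U(p)+\ip{s(t)}p$ is invariant under adding multiples of
$\One$, and is at least $\ip{s(t)}p-\min_jp_j-\mathrm{const}$. So it has a
minimizer $p(t)$ with $p_0(t)=0$. There
\begin{equation}\label{clear}
\nabla U(p(t))=-s(t)\,,
\end{equation}
that is, $\vol K_j=s_j(t)$. Hence $p(t)\in\Omega$, the minimizer is unique, and it
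is of class $C^3$ in $t$ by the implicit function theorem. We have
$\ip{y_j}z\le\max_l(\ip{y_l}z-p_l)+p_j$, with equality on $K_j$. So sending $K_j$
to $y_j$ is optimal, and $\Phi(t)=U(p(t))+\ip{s(t)}{p(t)}$.

Put $a=p'(t)$ and $c=-p''(t)$. Differentiating \eqref{clear} twice gives
\[
\nabla\pd_aU=-\theta\,,\qquad\nabla\pd_cU=\nabla\pd_a^2U\,.
\]
Thus $\Phi'=\ip\theta p$ and $\Phi''=\ip\theta a=-J$, where $J=\pd_a^2U>0$. Further,
$\pd_a\pd_cU=\pd_a^3U$ and $\pd_c\pd_a^2U=\pd_c^2U$. Since $a'=-c$, we get
\begin{align*}
J'&=\pd_a^3U-2\,\pd_a\pd_cU=-\pd_a^3U=-\pd_a\pd_cU\,,\\
J''&=-\pd_a^4U+3\,\pd_c\pd_a^2U\ge2\,\pd_c^2U\,,
\end{align*}
the last step by Lemma \ref{lemKey}. The Cauchy--Schwarz inequality for the Hessian
gives $(J')^2\le J\,\pd_c^2U$. Therefore $JJ''\ge2(J')^2$, which says that $1/J$ is
concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemma \ref{lemC}(b), the conclusion survives Wasserstein limits of
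$\rho,\nu_0,\nu_1$. Let first $\rho$ be uniform on a convex body of dimension at
least $5$. Approximate the body by polytopes, and $\nu_0,\nu_1$ by finitely
supported measures. Perturb the inequalities and the atoms into general position,
and discard the redundant inequalities. Proposition \ref{prop} then applies after a
dilation, which only multiplies $\Phi$ by a positive constant.

For an arbitrary log-concave $\rho$ we use a standard lifting. After convolution
with a narrow Gaussian, $\rho$ has a density $\E^{-\psi}$, where $\psi$ is finite,
convex, and tends to infinity at infinity. For large integers $r$ the set
\[
\{(z,w)\in\R^d\times\R^r:\ |w|+\psi(z)/r\le1\}
\]
is a convex body. The $z$-marginal $\rho_r$ of its uniform distribution has density
proportional to $(1-\psi/r)_+^r$. Placing $\nu_0,\nu_1$ in $\R^d\times\{0\}$, we see
that the conclusion holds for $\rho_r$. The functions $(1-\psi/r)_+^r$ tend to
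$\E^{-\psi}$ and do not exceed it, so $\rho_r\to\rho$ together with the second
moments. This proves the direct statement.

For the converse, take a box $B=\{z:\ip{u_i}z\le b_i\text{ for all }i\}$ with
$\rho(B)>0$, and a vector $y\ne0$. Let $\rho_B$ be $\rho$ conditioned on $B$, and
let $\Phi_B(t)=\Gamma(\rho_B,(1-t)\delta_0+t\delta_y)$. Put
$g(z)=\max_i(\ip{u_i}z-b_i)_+$. Let $s_i$ be the $\rho$-measure of the region outside
$B$ where this maximum is attained at $i$, and let
$\gamma=\int g\,\D\rho+\sum_is_ib_i$. By assumption, $\cC$ contains the functions
\[
\Phi_r(t)=\Gamma\Bigl(\rho,\ \sum_is_i\delta_{ru_i}
 +\rho(B)\bigl((1-t)\delta_0+t\delta_y\bigr)\Bigr)-r\gamma\,,\qquad r>0\,.
\]
Sending the $i$-th region to $ru_i$ shows that $\Phi_r\ge\rho(B)\Phi_B$. The prices
$rb_i$, $0$, $p$ for the points $ru_i$, $0$, $y$ give
\[
\Phi_r(t)\le\int\bigl(\ip yz-p-rg(z)\bigr)_+\,\rho(\D z)+\rho(B)\,tp\,.
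\]
As $r\to\infty$ the right-hand side tends to
$\int_B(\ip yz-p)_+\,\rho(\D z)+\rho(B)tp$, whose minimum in $p$ is
$\rho(B)\Phi_B(t)$. Hence $\Phi_B\in\cC$, and $\ip y\cdot$ is log-concave under
$\rho_B$ by Lemma \ref{lemC}(a). Shrinking $B$ to a segment parallel to $y$, we see
that the continuous density of $\rho$ is log-concave on every segment.
\end{proof}

We now turn to finite samples. Let $S=(S_1,\dots,S_n)$ be uniform on the simplex of
probability vectors. Xu \cite[Th.~2]{Xu} proved that for i.i.d.\ integrable
$X_i\sim\rho$ and arbitrary points $y_1,\dots,y_n$ (repetitions and ties are
allowed),
\begin{equation}\label{xu}
\Ex\max_\pi\sum_{j=1}^n\ip{X_{\pi(j)}}{y_j}
=n\,\Ex\Gamma\Bigl(\rho,\sum_{j=1}^nS_j\delta_{y_j}\Bigr)\,,
\end{equation}
where $\pi$ runs over permutations.

\begin{proof}[Proof of Theorem \ref{th1}]
In \eqref{xu} take the coordinate vectors $e_1,\dots,e_m$ and $n-m$ zero vectors.
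We have $(S_1,\dots,S_m)=Q_n\Theta$, where $\Theta$ is uniform on the probability
vectors in $\R^m$, and $Q_n\sim\mathrm{Beta}(m,n-m)$ is independent of $\Theta$
(for $n=m$, $Q_n=1$). So
\begin{equation}\label{psi}
W_n=n\,\Ex\Psi(Q_n)\,,\qquad
\Psi(q)=\Ex\Gamma\Bigl(\rho,\,(1-q)\delta_0+q\sum_{j=1}^m\Theta_j\delta_{e_j}\Bigr)\,.
\end{equation}
The function $\Psi$ does not depend on $n$, is continuous on $[0,1]$, and vanishes
at $0$. The integrand is continuous in $\Theta$, so $\Psi$ is a limit of finite
averages of functions covered by Theorem \ref{th2}. By Lemma \ref{lemC},
$\Psi\in\cC$ and $Y=\Psi'(\tau)$ is log-concave.

Replace $\rho$ by the distribution of $(Y,\dots,Y)$. For every $\Theta$, the
integrand in \eqref{psi} becomes the largest integral of $Y$ over an event of
probability $q$, namely $\int_0^q\Psi'=\Psi(q)$. So this market of identical goods
has the same $W_n$, as claimed.

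The numbers $W_n$, $n>m$, determine $\int_0^1q^{m-1}(1-q)^l\Psi(q)\,\D q$ for all
$l\ge0$, and hence determine $\Psi$. This gives uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that $\Psi$ is affine. By concavity in $q$ and continuity in $\Theta$, the
integrand in \eqref{psi} is then affine for every $\Theta$. Taking $\Theta=e_j$
shows that each $X_{1,j}$ is constant, which was excluded. So $\Psi''=-1/I$ with $I$
positive and concave. In particular, $\mu(q)=q/I(q)$ increases and $(1-q)/I(q)$
decreases.

In a market of identical goods the total rent is
$\sum_{j=1}^m(Y_{n-j+1:n}-Y_{n-m:n})=\sum_{j=1}^mj\,(Y_{n-j+1:n}-Y_{n-j:n})$. The
$j$-th spacing here is the length of the set of levels exceeded by exactly $j$
observations. Substituting the level $\Psi'(q)$, we get
\begin{equation}\label{rent}
R_n=\sum_{j=1}^mj\,\Delta_{j,n-j}>0\,,\qquad
\Delta_{j,l}=\binom{j+l}j\int_0^1\frac{q^j(1-q)^l}{I(q)}\,\D q\,.
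\end{equation}
Let $B_n$ be binomial with parameters $n,q$. Put $g_n(q)=\Ex(m-B_n)_+$ and
$w_n(q)=-g_n'(q)=n\,\Prob(B_{n-1}<m)$. As in \cite{Ts}, we pass to the measure
$\D\mu$. By Tonelli's theorem,
\begin{equation}\label{parts}
R_n=\int_0^1\mu(q)\,w_n(q)\,\D q=m\,\mu(0+)+\int_{(0,1)}g_n\,\D\mu\,.
\end{equation}

(a) Since $g_{n+1}\le g_n$, we have $R_{n+1}\le R_n$. Next,
$r_n=\int_0^1\frac q{1-q}w_n(q)\,\D q$. So $R_n/r_n$ is the mean of the decreasing
function $(1-q)/I(q)$ with respect to a density proportional to
$\frac q{1-q}w_n(q)$. The ratio
\[
\frac{w_{n+1}(q)}{w_n(q)}
=\frac{n+1}n\Bigl(1-q\,\Prob\bigl(B_{n-1}=m-1\bigm|B_{n-1}<m\bigr)\Bigr)
\]
decreases in $q$, so this mean increases in $n$. The upper and lower bounds are
attained for $I(q)=q$ and $I(q)=1-q$ respectively, that is, for identical goods of
value $E$ and $\mathrm{const}-E$.

(b) The function $(x+y)\,I\bigl(\frac x{x+y}\bigr)$ is positive and concave for
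$x,y>0$. Hence $\kappa(x,y)=\E^{-x-y}\big/\bigl((x+y)I(\frac x{x+y})\bigr)$ is
logarithmically convex. The substitution $(x,y)=(rq,r(1-q))$ shows that
\[
\Delta_{j,l}=\int_0^\infty\frac{x^j}{j!}\,A_l(x)\,\D x\,,\qquad
A_l(x)=\int_0^\infty\frac{y^l}{l!}\,\kappa(x,y)\,\D y\,.
\]
We use the composition argument of \cite{KPB}. Fix $x$ such that all $A_l(x)$,
$l\ge1$, are finite (almost every $x$ will do), and suppress it in the notation.
For $y<y'$ and $z<z'$, logarithmic convexity gives
\[
\Lambda:=\kappa(y+z)\kappa(y'+z')-\kappa(y+z')\kappa(y'+z)\ge0\,.
\]
Since $A_{u+v+1}=\iint\frac{y^uz^v}{u!\,v!}\kappa(y+z)\,\D y\,\D z$, we have for
$l\ge1$
\[
A_lA_{l+2}-A_{l+1}^2=\int\limits_{y<y',\ z<z'}
\frac{(yy')^{l-1}(y'-y)(z'-z)}{(l-1)!\,l!}\,\Lambda\ \D y\,\D y'\,\D z\,\D z'\ge0\,.
\]
Sums and integrals preserve logarithmic convexity, so $(R_n)_n$ is logarithmically
convex by \eqref{rent}. In particular it is convex. The increment of the revenue
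from $n$ to $n+1$ is $\frac{R_{n+1}}{n+1}+(R_n-R_{n+1})$, which is therefore positive
and decreasing.

(c) We have $g_n-2g_{n+1}+g_{n+2}=q^2\,\Prob(B_n=m-1)$. By \eqref{parts}, the first
sequence in (c) equals $\int q^{m+1}(1-q)^{n-m+1}\,\D\mu(q)$, a mixture of
decreasing geometric sequences. Similarly,
$\Delta_{1,n-1}=\mu(0+)+\int(1-q)^n\,\D\mu(q)$, which settles $m=1$ (the case treated
in \cite{Ts}). Finally, $q^2/I(q)$ is convex, because $q^2/y$ is convex in $(q,y)$
and decreasing in $y>0$. It is positive and vanishes at $0+$, so it equals
$\int_{[0,1)}(q-x)_+\,\omega(\D x)$ for a positive measure $\omega$. Then
$2\Delta_{2,n-2}=\int(1-x)^n\,\omega(\D x)$, which settles $m=2$.
\end{proof}

For Theorem \ref{th3} we use the fact from which Xu derives \eqref{xu}
\cite[Sect.~2.1]{Xu}. \emph{Let an $n\times n$ matrix have i.i.d.\ integrable rows,
and let the difference of any two entries of a row be atomless. Then the conditional
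probabilities, given the first $n-1$ rows, that the optimal assignment sends the
last row to the columns $1,\dots,n$ form a vector distributed like $S$.}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $p_j$ be the loss in the optimal welfare of the first $n-1$ bidders when one
good of kind $j$ is withdrawn, and let $Z_1,\dots,Z_k$ be the values of the last
bidder. Her rent is $\max_j(Z_j-p_j)_+$. For a deterministic $p\in\R^k$ put
\[
D_j(p)=\Prob\bigl(Z_j-p_j>0,\ \ Z_j-p_j>Z_i-p_i\text{ for all }i\ne j\bigr)\,.
\]
Ties have probability zero, so the quantity in the theorem is
$n\,\Ex D_j(p+t\One)$. For the same reason it is continuous under adding small
independent Gaussian noises to the values of the kinds. Such noises preserve both
convexity assumptions, by Pr\'ekopa's theorem. So we may assume that the densities
$f_j$ are positive and smooth, with bounded derivatives.

Add $n-m$ worthless goods, and perturb all $n^2$ values by independent noises
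uniform on $(0,\eps)$. As $\eps\to0$, the kind given to the last bidder converges
almost surely, so its conditional probabilities converge in $L^1$. By the fact just
quoted, $D(p)$ is distributed like $Q_n\Theta$. Here
$Q_n\sim\mathrm{Beta}(m,n-m)$, and $\Theta$ is an independent Dirichlet vector whose
parameters are the numbers of goods of each kind.

We have $D=-\nabla U$, where now $U(p)=\Ex\max_j(Z_j-p_j)_+$. The Hessian $H$ of $U$
has negative off-diagonal entries and positive row sums. Hence it is positive
definite and $H^{-1}$ has nonnegative entries. If $s_j>0$ and $\sum_js_j<1$, then
$U(p)+\ip sp$ tends to infinity at infinity, so $D(p)=s$ has a unique solution
$p(s)$, smooth in $s$. Therefore the quantity in the theorem equals
\[
m\,\Ex\frac{D_j\bigl(p(Q_n'\Theta)+t\One\bigr)}{Q_n'}\,,\qquad
Q_n'\sim\mathrm{Beta}(m+1,n-m)\,,
\]
with $Q'_n$ independent of $\Theta$. As $Q_n'$ decreases stochastically in $n$, it
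suffices to show that $D_j(p(q\theta)+t\One)/q$ increases in $q$ for each positive
probability vector $\theta$.

Fix $p=p(q\theta)$ and let $a=-q\frac{\D}{\D q}p(q\theta)=H(p)^{-1}D(p)\ge0$. We must
prove that
\begin{equation}\label{ratio}
\frac{\bigl(H(p+t\One)\,a\bigr)_j}{D_j(p+t\One)}\ge1\qquad\text{for }t\ge0\,.
\end{equation}
For $t=0$ this is an equality. Let $M=\max_{i\ne j}(Z_i-p_i)$, with distribution
function $G(x)=\prod_{i\ne j}F_i(p_i+x)$; if $k=1$, then $M=-\infty$. Let $f$ and
$\bar F$ be the density and the survival function of $Z_j-p_j$. Then
\[
D_j(p+t\One)=\Ex\bar F(\max(t,M))=\int_t^\infty fG\,\D x\,.
\]
Differentiate the first expression in $p_j$ and the second in $p_i$, $i\ne j$. The
left-hand side of \eqref{ratio} becomes $a_jA(t)-B(t)$, where
\[
A(t)=\frac{\Ex f(\max(t,M))}{\Ex\bar F(\max(t,M))}\,,\qquad
B(t)=\frac{\int_t^\infty\chi fG\,\D x}{\int_t^\infty fG\,\D x}\,,\qquad
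\chi(x)=\sum_{i\ne j}a_i\frac{f_i(p_i+x)}{F_i(p_i+x)}\,.
\]
The function $\chi$ decreases, hence so does $B$. The hazard rate $\lambda=f/\bar F$
increases, hence $A\ge\lambda$ and $f'\ge-\lambda f$. It follows that
\[
A'(t)\,D_j(p+t\One)=G(t)\bigl(f'(t)+A(t)f(t)\bigr)\ge0\,.
\]
Thus $a_jA-B$ increases, and \eqref{ratio} follows.
\end{proof}

\begin{remark}\label{rem1}
For each $m\ge3$ there is a log-concave market in which $(R_n)_n$ is not completely
monotone. Take identical goods with $I(q)=\min(q,\frac12)$. By \eqref{parts},
$R_n-m=2\int_{1/2}^1g_n(q)\,\D q$, which is of exact order $n^{m-2}2^{-n}$. If
$(R_n)_n$ were completely monotone, then $(R_n-m)_n$ would be too, and hence
logarithmically convex. Its successive ratios would increase to $\frac12$, giving
$R_n-m=O(2^{-n})$, a contradiction.
\end{remark}

\begin{remark}\label{rem2}
Independent values with increasing hazard rates do not suffice for $R_n$ to
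decrease, even with two kinds of goods. Let the values be $\min(E,M)$ and
$\min(E'/2,M)$, where $E,E'$ are independent standard exponentials and $M$ is a
constant. Let $Z$ be the larger value, and $e(x)=\Ex(Z-x\mid Z>x)$. For $M=\infty$,
\[
e(x)=\frac{1+w/2-w^2/3}{1+w-w^2}\,,\qquad w=\E^{-x}\,,
\]
so $e'(x_0)>0$ for some large $x_0$. This remains true for a large finite $M$, which
we fix.

Give each bidder with $Z>x$ a kind that she values most. The bidders with both
values equal to $M$ have positive mass and may be split at will. So one rational
proportion of the two kinds is achievable for all $x$ near $x_0$. Supply the goods in
this proportion, and let $m\to\infty$ with $m/n\to q=\Prob(Z>x)$. By \eqref{xu},
$W_n/m\to x+e(x)$. The derivative of this limit with respect to $-\log q$ is $e(x)$,
so the limit is strictly convex in $-\log q$ near $x_0$. But if $(R_n)_n$ decreases,
then $W_n$ is a concave function of $\sum_{i\le n}1/i$, which would make the limit
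concave. Hence $R_{n+1}>R_n$ for some $m$ and $n$. Small Gaussian noises make the
distributions continuous and preserve both this inequality and the increase of the
hazard rates.

The example uses many copies of each kind. Whether increasing hazard rates suffice
when all $m$ values are independent is not settled here.
\end{remark}

\begin{remark}
It is essential that a bidder takes only one good. Let two identical goods be sold,
and let a bidder value the first at $E$ and the second at $E/2$, where $E$ is
standard exponential. This pair is log-concave. For $n\ge2$,
\[
W_n=\Ex\bigl(E_{n:n}+\max(E_{n-1:n},\tfrac12E_{n:n})\bigr)
=2\sum_{i=1}^n\frac1i-1+\frac1{n+1}\,,
\]
so $R_n=2-\frac1{n+1}$ for $n\ge3$, and the rent strictly increases with competition.
\end{remark}

\end{document}
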